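# WATERMARKING WITH PERCEPTUAL MASKS UNKNOWN TO THE DETECTOR: THE OPTIMUM PERFORMANCE AT LOW PAYLOADS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

A perceptual model allows the $i$th of $N$ host coefficients to change by at most a mask $m_i$. The embedder knows the host and the masks, while the detector considered here knows neither. Zhong argued that this favors double-sided spread spectrum over quantization, and left their comparison open. We study the best performance of any keyed scheme that must serve every host and every arrangement of the masks.

Consider white Gaussian noise of variance $\sigma^2$, $M$ messages, false alarm probability $\alpha$ and error probability $\varepsilon\le1/2$, with $M=1$ or $\alpha\le\varepsilon$. Put
$$C=\max_{t\ge0}\Big[\sum_i\ln(1+tm_i)-\tfrac12N\sigma^2t^2-\sqrt N\sigma t\,Q^{-1}(\varepsilon)\Big],\qquad H=2+C+\ln(1/\varepsilon),$$
where $Q$ is the Gaussian tail. For $H\le N/8$, we prove that the limit on $\ln(M/\alpha)$ is $C+O(\ln H+C\sqrt{H/N})$, with absolute constants and no assumption on the masks. One detector attains it for all masks. On average, the embedder moves all but $O(H)$ coefficients by their full mask. For larger $H$, our bounds agree only up to logarithmic terms and a constant factor in the masks.

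For watermark verification against an omniscient attacker of bounded amplitude, we find the optimum $\ln(1/\alpha)$ at fixed $\varepsilon$ up to a logarithmic term, for all $N$ and all masks. Both converses rest on a sharp inequality that compares a randomly permuted box with a cube. The schemes use random codebooks, and we make no claim of computational efficiency.

# Chapter 1 Introduction

## 1.1 Background

Visual models such as Watson's [2] give each transform coefficient its own threshold of visibility. Spread spectrum uses these masks easily: it adds $\pm m_i$ to each coefficient, and a correlator finds the signs without knowing the amplitudes [3]. The host, however, acts as noise. Quantization removes the host interference, but in its usual form the detector must know the step sizes.

Zhong [1] proposed a compromise. His double-sided embedder uses every mask in full and chooses the overall sign of the watermark to agree with the host. He argued that schemes which reject the host have difficulty using the masks in full [1, §6.3.2, §8.4.2]. His dissertation closes by asking how the two families compare under perceptual constraints [1, §9.2].

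## 1.2 A panorama of earlier work

### 1.2.1 Spread spectrum schemes

Merhav and Sabbag [4] and Comesaña, Merhav and Barni [5] optimized informed embedders for detectors restricted to a few statistics. Furon [6] optimized the local efficacy. Liu and Viswanath [7] showed that, at low signal-to-noise ratio, interference can be overcome by choosing among many carriers the one that best agrees with it. These works constrain the total distortion rather than each coefficient.

### 1.2.2 Quantization schemes

Under a mean square constraint and Gaussian noise, the host costs no capacity [8, 10]. Quantization schemes exploit this fact [9], and Scarlett [11] found the second-order rate. Costa's argument [8] does not cover amplitude constraints. For memoryless masks, the Gel'fand–Pinsker formula [12] applies in principle. It leaves an optimization over auxiliary variables, and it determines the payload only to within $o(N)$.

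The closest work is that of Khisti, Martinian and Wornell [13]. They gave coding schemes for a weighted mean square constraint whose weights only the embedder knows. Wet paper codes [14] handle unknown usable positions without noise. Solanki *et al.* [15] built practical perceptually adaptive quantizers. We know of no earlier matching bounds for arbitrary amplitude masks hidden from the detector.

### 1.2.3 Borrowed ideas

Selecting a codeword from a weighted Poisson process follows Li and Anantharam [16]. The quantity $K_a$ below is Kelly's growth rate [17], and $G_a$ is Gaffke's test statistic [18]. Bounds relating the two, of the same kind as Lemma 4.3, occur in learning theory [20]. The recursion for $G_a$ used in Lemma 4.2 is that of the gladiator game [19]. For Lebesgue measure, Lemma 4.1 is the known concavity of the length of parallel sets on a line [21].

## 1.3 The task of this work

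We answer Zhong's question at low payloads by bounding all schemes and constructing one that meets the bound. The construction shows that host rejection is compatible with full-strength embedding on almost all coefficients.

Chapter 2 states the problem and the results. Chapter 3 constructs the schemes, and Chapter 4 proves the converses. Chapter 5 compares the optimum with spread spectrum and quantization, and Chapter 6 concludes. Appendix A proves three lemmas.

# Chapter 2 Problem Formulation

## 2.1 Notation

Vectors are boldface, $\mathbf 1=(1,\dots,1)$ and $u_+=\max(u,0)$. For $\mathbf m\in[0,\infty)^N$, let $B(\mathbf m)=\prod_i[-m_i,m_i]$. We write $\bar m$ for the mean of the masks and $\pi\mathbf m$ for their rearrangement by a permutation $\pi$.

For $u\ge0$, the Gaussian tail satisfies
$$\frac{e^{-u^2/2}}{\sqrt{2\pi}\,(u+1)}\le Q(u)\le e^{-u^2/2}.\tag{2.1}$$
Its hazard rate $-(\ln Q)'$ is increasing, exceeds $0.79$ at $0$, and exceeds $0.28$ at $-1$. Hence, for $z\ge0$ and $0<\eta\le1$,
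$$Q(z+\eta)\le(1-\eta/2)Q(z),\qquad Q(z)\le(1-\eta/5)Q(z-\eta).\tag{2.2}$$

## 2.2 Schemes and attacks

A scheme consists of a random key, independent of the host, masks, message and noise, and two measurable maps.

- The *embedder* sees the key, the host $\mathbf x\in\mathbb R^N$, the masks $\mathbf m$ and a message $b\in\{1,\dots,M\}$. It outputs $\mathbf s\in\mathbf x+B(\mathbf m)$.
- The *detector* $g$ sees the key and a received vector. It outputs a message, or $0$ for "no watermark".

Watermark verification is the case $M=1$. We consider two attacks.

*1) Gaussian noise.* With $\mathbf V\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, and a uniform message,
$$p_{fa}=P\big(g(\mathbf x+\mathbf V)\ne0\big),\qquad p_m=P\big(g(\mathbf s+\mathbf V)\ne b\big).$$

*2) Bounded attacks.* Here $M=1$ and $p_{fa}=P(g(\mathbf x)=1)$. The attacker knows everything, including the key, and may change each coefficient by at most $\delta>0$. Thus $p_m$ is the probability that some point of $\mathbf s+B(\delta\mathbf 1)$ is rejected. Rounding with steps of at most $2\delta$, as in JPEG, is one such attack.

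## 2.3 Modeling of host signals

A scheme meets given error bounds *for arbitrary hosts* if it meets them for every $\mathbf x$ and every rearrangement of $\mathbf m$. In the converses, the detector may know the list of mask values, but not which coefficient has which.

We also treat statistical hosts. A host $\mathbf X$ is *$L$-regular* if it has a positive density whose logarithm is $L$-Lipschitz in each coordinate. The coordinates need not be independent. Independent Laplacian coefficients of standard deviation $\sigma_X$ have $L=\sqrt2/\sigma_X$, and Cauchy coefficients of scale $\gamma$ have $L=1/\gamma$.

In this second model, the detector may know the density. The error probabilities are averaged over $\mathbf X$ and over an independent uniform permutation of the masks. We put
$$\tilde m_i=(e^{Lm_i}-1)/L,\tag{2.3}$$
which is close to $m_i$ when the mask is small relative to the host.

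## 2.4 The optimum performance

Fix $0<\varepsilon\le1/2$ and $z=Q^{-1}(\varepsilon)\ge0$. Define
$$C(\mathbf m)=\max_{t\ge0}\Big[\sum_{i=1}^N\ln(1+tm_i)-\tfrac12N\sigma^2t^2-\sqrt N\sigma zt\Big].\tag{2.4}$$
Write $C=C(\mathbf m)$, $H=2+C+\ln(1/\varepsilon)$ and $\theta=(\sqrt{2C}+z)/\sqrt N$.

**Theorem 2.1 (Gaussian noise).** Let $N\ge1$ and $0<\alpha\le1$.

(a) Suppose that $M=1$ or $\alpha\le\varepsilon$. There is a detector, depending only on $N,\sigma,M,\alpha,\varepsilon$, with $p_{fa}\le\alpha$ for every host. For every $\mathbf m$ such that
$$\ln\frac M\alpha\le\max\big\{(1-2\theta)C,\ C(e^{-1/\pi}\mathbf m)\big\}-4\ln H-7,$$
an embedder for this detector achieves $p_m\le\varepsilon$ for every host.

(b) Every scheme with $p_{fa}\le\alpha$ and $p_m\le\varepsilon$ for arbitrary hosts satisfies
$$\ln\frac M\alpha\le U+2\ln(1+U)+7$$
with $U=C(e\mathbf m)$. If $\theta<1$, this also holds with $U=C/(1-\theta^2)^2$.

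(c) For an $L$-regular host, (b) holds with $\tilde{\mathbf m}$ in place of $\mathbf m$ throughout.

By (2.1), $\theta\le2\sqrt{H/N}$. For $H\le N/8$, both bounds are therefore $C+O(\ln H+C\sqrt{H/N})$. For $H\le N^{1/3}$, both are $C+O(\ln H)$, however large $N$ is. Since $\varepsilon$ may be very small, (2.4) also gives the trade-off between the two error exponents in these ranges.

For $a>0$ and independent standard exponential variables $E_0,\dots,E_N$, define
$$K_a(\mathbf m)=\max_{0\le\phi\le1}\sum_i\ln\Big(1-\phi+\frac{\phi m_i}a\Big),\qquad G_a(\mathbf m)=P\Big(\sum_{i=1}^N(m_i-a)E_i\le aE_0\Big).$$
Both are continuous in $(a,\mathbf m)$, and $K_a\ge0$.

**Theorem 2.2 (bounded attacks).** Let $0<\varepsilon<1$ and $K=K_\delta(\mathbf m)$. Let $\alpha^*$ be the infimum of the false alarm bounds attainable with $p_m\le\varepsilon$ for arbitrary hosts. For all $N$ and $\mathbf m$,
$$\frac{(1-\varepsilon)e^{-K}}{2e(1+K)}\le(1-\varepsilon)G_\delta(\mathbf m)\le\alpha^*\le\ln(1/\varepsilon)\,e^{-K}.$$
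The middle inequality is an equality when all nonzero masks have a common value $h\ge\delta$. For an $L$-regular host, the lower bounds hold with $\tilde{\mathbf m}$ in place of $\mathbf m$.

## 2.5 Properties of the maximizer

In the proofs we rescale so that $\sigma=1$, and write $J(t)=Nt^2/2+\sqrt Nzt$. The objective in (2.4) is strictly concave. At its maximizer $t$, put
$$D=\sqrt Nt,\qquad F=\sum_i\frac{tm_i}{1+tm_i}<N.$$
Stationarity and the inequality $\ln(1+u)\ge u/(1+u)$ give
$$F=D^2+zD,\qquad \sum_i\ln(1+tm_i)-F=C-\frac{D^2}2\ge0.\tag{2.5}$$
These relations also hold if $t=0$. In particular, $D^2\le2C$ and $D+z\le\theta\sqrt N$.

# Chapter 3 Many-Sided Embedding and Detection

## 3.1 Introduction

The double-sided embedder chooses between two carriers. Ours chooses among many codewords, and the detector measures $\ell_1$ distances to them. To see the connection, note that if $|y_i|\le|c_i|$ for all $i$, then
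$$-\|\mathbf y-\mathbf c\|_1=\sum_iy_i\,\mathrm{sgn}(c_i)-\|\mathbf c\|_1 .$$
A distant codeword thus acts as a correlator with a bipolar carrier.

## 3.2 Detection rule

For $j=1,2,\dots$, define $t_j>0$ by $J(t_j)=j$, and put
$$w_j=\frac1{j(j+1)},\qquad r_j(\mathbf v)=(t_j/2)^Ne^{-t_j\|\mathbf v\|_1}.$$
The key consists of independent Poisson processes $\Pi_{b,j}$ of points $(\mathbf c,u)\in\mathbb R^N\times(0,\infty)$, with intensities $w_j\,d\mathbf c\,du$. The score of message $b$ is
$$T_b(\mathbf y)=\max_j\ \max_{(\mathbf c,u)\in\Pi_{b,j}}r_j(\mathbf y-\mathbf c)/u .$$
The detector outputs a message of largest score if that score is at least $M/\alpha$. Otherwise it outputs $0$.

Each $r_j$ is a probability density and $\sum_jw_j=1$. For fixed $\mathbf y$, the mean number of points of message $b$ with score at least $v$ is therefore $1/v$. So the maximum exists almost surely, and
$$P\big(T_b(\mathbf y)\ge v\big)\le1/v.\tag{3.1}$$
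A union bound gives $p_{fa}\le\alpha$ for every host.

## 3.3 Embedding rule

Let $t$ be the maximizer in (2.4) for $\mathbf m$ or for $e^{-1/\pi}\mathbf m$, according to which term in Theorem 2.1(a) is sought. Put $j=\lfloor J(t)\rfloor+1$. In both cases, (2.5) and (2.1) give $J(t)\le Nt^2+z^2/2\le2C+\ln(1/\varepsilon)$. Hence $j\le2H$.

With $V$ standard normal, define
$$\psi(v)=\frac{t_j}2\exp\big(-t_jE|v+V|\big),\qquad \Psi(\mathbf v)=\prod_i\psi\big((|v_i|-m_i)_+\big).$$
The embedder selects the point $(\mathbf c,u)\in\Pi_{b,j}$ that maximizes $\Psi(\mathbf c-\mathbf x)/u$, and sets
$$s_i=\begin{cases}c_i,&|c_i-x_i|<m_i,\\ x_i+m_i\,\mathrm{sgn}(c_i-x_i),&\text{otherwise.}\end{cases}\tag{3.2}$$
Then $\mathbf s\in\mathbf x+B(\mathbf m)$. Since $\psi$ is even,
$$E_{\mathbf V}\ln r_j(\mathbf s+\mathbf V-\mathbf c)=\ln\Psi(\mathbf c-\mathbf x).\tag{3.3}$$

## 3.4 Performance under Gaussian noise

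We now prove Theorem 2.1(a). If $\xi$ has the Laplacian density $(t_j/2)e^{-t_j|\xi|}$, then for every real $v$,
$$t_jE\big(|\xi+v|-|\xi|\big)=t_j|v|+e^{-t_j|v|}-1\le t_j^2v^2/2 .$$
Jensen's inequality under this density gives $\int\psi\ge e^{-t_j^2/2}$. Also $2\psi(0)=t_je^{-t_j\sqrt{2/\pi}}$. Put
$$\omega(t)=t\exp\big(t^2/2-t\sqrt{2/\pi}\big).$$
Then
$$W:=\int\Psi=\prod_i\Big(\int\psi+2m_i\psi(0)\Big)\ge e^{-Nt_j^2/2}\prod_i\big(1+\omega(t_j)m_i\big).\tag{3.4}$$
The function $\omega$ is increasing, because its logarithmic derivative is $1/t+t-\sqrt{2/\pi}>0$. It satisfies $\omega(t)\ge te^{-t}$ and $\omega(t)\ge te^{-1/\pi}$.

Let $D_j=\sqrt Nt_j\le\sqrt{2j}$, $\eta=1/\sqrt{2j}$ and $\Lambda=\ln(4/(\eta\varepsilon))$. We exclude three events.

*1) No good codeword.* The number of points with $\Psi(\mathbf c-\mathbf x)/u\ge w_jW/\Lambda$ is Poisson with mean $\Lambda$. There is none with probability $e^{-\Lambda}=\eta\varepsilon/4$.

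*2) Strong noise.* If $f$ is convex and $\lambda$-Lipschitz, then $P(f(\mathbf V)>Ef(\mathbf V)+\lambda v)\le Q(v)$ for $v\ge0$. Indeed, Gaussian isoperimetry gives this bound about the median [22], and the median of a convex function of a Gaussian vector is at most its mean [23]. The function $t_j\|\mathbf s-\mathbf c+\mathbf V\|_1$ is convex and $D_j$-Lipschitz. Given the key, the log score of the selected point therefore falls more than $(z+\eta)D_j$ below its mean with probability at most $Q(z+\eta)\le(1-\eta/2)\varepsilon$.

*3) A competing message.* The received vector is independent of the processes of the other messages. By (3.1), one of their scores reaches $4M/(\eta\alpha)$ with probability at most $(M-1)\eta\alpha/(4M)\le\eta\varepsilon/4$.

These probabilities sum to at most $\varepsilon$. Outside the first two events, (3.3), (3.4) and $\eta D_j\le1$ give
$$\ln T_b\ge\sum_i\ln\big(1+\omega(t_j)m_i\big)-j-1+\ln w_j-\ln\Lambda .$$
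Outside the third, the decision is correct if $T_b\ge4M/(\eta\alpha)$.

Now $t_j\ge t$ and $j\le J(t)+1$. Moreover $1/w_j\le8H^2$, $4/\eta\le8\sqrt H$ and $\Lambda\le2H$. Since $2+\ln128<7$, it suffices that
$$\ln\frac M\alpha\le\sum_i\ln\big(1+\omega(t)m_i\big)-J(t)-4\ln H-7.\tag{3.5}$$

If $t$ is the maximizer for $e^{-1/\pi}\mathbf m$, the first two terms on the right total at least $C(e^{-1/\pi}\mathbf m)$. If $t$ is the maximizer for $\mathbf m$, the convexity of $v\mapsto\ln(1+e^vtm_i)$ gives
$$\sum_i\ln(1+e^{-t}tm_i)-J(t)\ge C-tF=C-\frac{D^2(D+z)}{\sqrt N}\ge(1-2\theta)C .$$
This proves Theorem 2.1(a). ∎

## 3.5 Performance under bounded attacks

Let $\phi$ attain $K=K_\delta(\mathbf m)$. If $\phi=0$, let the detector accept everything with probability $1-\varepsilon\le\ln(1/\varepsilon)$, and nothing otherwise.

If $\phi>0$, put $R=\delta/\phi$. The key is a Poisson process in $\mathbb R^N$ of intensity $\ln(1/\varepsilon)e^{-K}(2R)^{-N}$. The detector accepts when some point lies within $\ell_\infty$ distance $R$, so $p_{fa}\le\ln(1/\varepsilon)e^{-K}$.

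The embedder looks for a point $\mathbf c$ with $|c_i-x_i|\le m_i+R-\delta$ for all $i$. This box has volume $(2R)^Ne^K$, so it is empty with probability $\varepsilon$. Otherwise rule (3.2) gives $\|\mathbf s-\mathbf c\|_\infty\le R-\delta$, and every attack fails. This proves the upper bound in Theorem 2.2. ∎

# Chapter 4 Performance Limits for All Schemes

## 4.1 Introduction

For equal weak masks, a good converse comes from revealing the host to the detector. For unequal masks, the same argument in effect reveals their positions too, which gives away too much. We therefore first reduce unequal masks to equal ones.

## 4.2 From unequal to equal masks

The following three lemmas are proved in Appendix A.

**Lemma 4.1.** Let $\mathbf X$ be $L$-regular and let $A\subset\mathbb R^N$ be closed. Then $P(\mathbf X\in A+B(\mathbf m))$ is concave in each variable $\tilde m_i$ when the others are fixed.

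**Lemma 4.2.** Let $f:[0,\infty)^N\to[0,\infty)$ be symmetric, and concave in each variable separately. Then $f(a\mathbf 1)\ge G_a(\mathbf m)f(\mathbf m)$ for all $a>0$ and all $\mathbf m$.

**Lemma 4.3.** $G_a(\mathbf m)\ge e^{-K_a(\mathbf m)}\big/\big[2e(1+K_a(\mathbf m))\big]$.

Averaging over permutations makes the function in Lemma 4.1 symmetric and preserves its separate concavity. Apply Lemma 4.2 in the variables $\tilde m_i$, and note that $\tilde m_i=a$ implies $m_i\le a$. We obtain the inequality behind both converses.

**Theorem 4.1.** For an $L$-regular host, an independent uniform permutation $\pi$, every closed set $A$ and every $a>0$,
$$P\big(\mathbf X\in A+B(a\mathbf 1)\big)\ge G_a(\tilde{\mathbf m})\,P\big(\mathbf X\in A+B(\pi\mathbf m)\big).\tag{4.1}$$

A scheme for arbitrary hosts meets its error bounds for Laplacian hosts with every $L>0$. It thus suffices to prove the converses for regular hosts and then let $L\to0$ with $a$ fixed.

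The closed sets used below are level sets of functions that are continuous in $\mathbf s$ and measurable in the key. We may therefore average (4.1) over the key.

## 4.3 Limits under Gaussian noise

Fix $a>0$, and put
$$d=(\sqrt Na-z)_+,\qquad \eta=\frac1{d+1},\qquad U_a=K_a(\tilde{\mathbf m})+\frac{d^2}2 .$$
For each key and message, define the closed set
$$A_b=\big\{\mathbf s:\ P_{\mathbf V}\big(g(\mathbf s+\mathbf V)\ne b\big)\le Q(z-\eta)\big\}.$$
The average error is at most $Q(z)$. By Markov's inequality and (2.2), the embedder's output lies in $A_b$ with probability at least $\eta/5$. Hence
$$\frac1M\sum_bP\big(\mathbf X\in A_b+B(\pi\mathbf m)\big)\ge\frac\eta5.\tag{4.2}$$

Every $\mathbf x\in A_b+B(a\mathbf 1)$ lies within Euclidean distance $\sqrt Na$ of $A_b$. The Neyman–Pearson lemma for two shifted Gaussians then gives
$$P_{\mathbf V}\big(g(\mathbf x+\mathbf V)=b\big)\ge Q(\sqrt Na-z+\eta)\ge Q(d+\eta).$$
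Average over the host and the key, sum over $b$, and use (4.1) and (4.2):
$$\alpha\ge M\,\frac\eta5\,G_a(\tilde{\mathbf m})\,Q(d+\eta).\tag{4.3}$$

Since $(d+\eta)^2/2\le d^2/2+1$, Lemma 4.3 and (2.1) turn this into
$$M/\alpha\le10e^2\sqrt{2\pi}\,(d+1)(d+2)(1+U_a)\,e^{U_a}.$$
We have $(d+1)(d+2)\le5(1+d^2/2)$ and $50e^2\sqrt{2\pi}<e^7$. Therefore
$$\ln(M/\alpha)\le U_a+2\ln(1+U_a)+7.\tag{4.4}$$
For arbitrary hosts, (4.4) holds with $\mathbf m$ in place of $\tilde{\mathbf m}$. It remains to choose $a$, and we drop the tilde.

For $\tau>0$, let $F_\tau=\sum_i\tau m_i/(1+\tau m_i)$. The mean over $i$ of $(1-\phi+\phi m_i/a)/(1+\tau m_i)$ equals $(1-\phi)(1-F_\tau/N)+\phi F_\tau/(N\tau a)$. By the concavity of the logarithm,
$$K_a(\mathbf m)\le\sum_i\ln(1+\tau m_i)+N\ln\max\Big\{1-\frac{F_\tau}N,\ \frac{F_\tau}{N\tau a}\Big\}.\tag{4.5}$$

If the maximizer in (2.4) for $\mathbf m$ or for $e\mathbf m$ is zero, then $\bar m\le z/\sqrt N$. In that case $K_a=0$ for $a>z/\sqrt N$, so $\inf_aU_a=0$ and both claims follow. Assume from now on that the maximizers are positive.

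### (1) The bound for $\theta<1$

Let $t,D,F$ be as in Section 2.5. Take $\tau=t$ and $a=F/(t(N-F))$. The two entries of the maximum in (4.5) are equal, so (2.5) gives $K_a\le C-D^2/2$. Also $F\le(D+z)^2\le\theta^2N$, whence
$$d=D+\frac{D(D+z)^2}{N-F}\le\frac D{1-\theta^2}.$$
Since $D^2/2\le C$, we obtain $U_a\le C/(1-\theta^2)^2$.

### (2) The bound for all $\theta$

Let $t,D,F$ be those of Section 2.5 for the masks $e\mathbf m$. Take $\tau=et$ and $a=F/(Nt)$, so that $F_\tau=F$ and $d=D$. The entries of the maximum are $1-F/N$ and $1/e$, and both are at most $e^{-F/N}$. By (2.5), $K_a\le C(e\mathbf m)-D^2/2$. Hence $U_a\le C(e\mathbf m)$.

This proves Theorem 2.1(b) and (c). ∎

## 4.4 Limits under bounded attacks

For each key, let $A$ be the set of $\mathbf s$ for which the rejected part of $\mathbf s+B(\delta\mathbf 1)$ has volume zero. This set is closed, and the embedder's output lies in it with probability at least $1-\varepsilon$.

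For $a<\delta$, the set $A+B(a\mathbf 1)$ is covered by countably many open cubes of half-width $\delta$ centered in $A$. Almost all of its points are therefore accepted, and (4.1) gives $p_{fa}\ge(1-\varepsilon)G_a(\tilde{\mathbf m})$. Letting $a\to\delta$ and using Lemma 4.3 proves the lower bounds in Theorem 2.2.

For the case of equality, suppose that $n$ masks equal $h\ge\delta$ and the rest vanish. For $n\ge1$, the ratio $(E_1+\dots+E_n)/(E_0+\dots+E_N)$ is distributed as the $n$th smallest of $N$ independent uniform variables on $[0,1]$. Hence
$$G_\delta(\mathbf m)=P\big(\mathrm{Binomial}(N,\delta/h)\ge n\big),$$
and this also holds for $n=0$.

Give each coefficient an independently and uniformly dithered quantizer of step $2h$, and quantize the $n$ usable coefficients. Accept when at least $n$ coefficients lie within $\delta$ of a quantization point. This scheme never misses, and its false alarm probability is $G_\delta(\mathbf m)$ for every host. Letting the key switch the detector off with probability $\varepsilon$ attains $(1-\varepsilon)G_\delta(\mathbf m)$. This completes the proof of Theorem 2.2. ∎

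# Chapter 5 Performance Comparisons and Discussions

This chapter concerns Gaussian noise, and we restore $\sigma$ in Sections 5.1 and 5.2.

## 5.1 Weak masks: comparison with spread spectrum

Let $\rho=\sqrt N\bar m/\sigma$, and let $v=\sum_im_i^2/(N\sigma^2)$ be the watermark-to-noise ratio. The inequalities $u-u^2/2\le\ln(1+u)\le u$ give
$$\frac{(\rho-z)_+^2}{2(1+v)}\le C\le\frac{(\rho-z)_+^2}2.\tag{5.1}$$
A correlator for masked spread spectrum that could subtract the host would have $p_{fa}=Q(\rho-z)$. For small $v$ and $\theta$ and large $C$, the blind optimum matches this exponent to first order.

For comparison, take the double-sided rule [1, (8.10)] with fixed masks and a white Gaussian host of variance $\sigma_X^2$. Fix $\varepsilon$, $\sigma$ and $\sigma_X$, and let $\rho\to\infty$. The threshold on the unit-norm correlator is $\sigma\rho+O(1)$, so
$$\ln(1/p_{fa})\sim\frac{\sigma^2}{\sigma^2+\sigma_X^2}\cdot\frac{\rho^2}2 .$$
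If also $v\to0$, the scheme of Chapter 3 multiplies this exponent by $1+\sigma_X^2/\sigma^2$ within the same masks.

Zhong observed that his correlator depends on the mean mask rather than on its root mean square [1, §8.4.1]. By (5.1) and Theorem 2.1(b), at low payloads this limitation applies to every scheme in our model.

## 5.2 Sparse strong masks: comparison with quantization

Let $n$ masks equal $h$ and the rest vanish, and take $z=0$. With $u=(h/\sigma)\sqrt{n/N}$,
$$\frac Cn=\max_{\tau\ge0}\Big[\ln(1+\tau u)-\frac{\tau^2}2\Big],\qquad \ln u-\frac12\le\frac Cn\le\ln u-\frac12+\frac1u .$$
The lower bound takes $\tau=1$. The upper bound uses $\ln(\tau+1/u)\le\tau+1/u-1$.

Quantization at known positions carries $\ln(h/\sigma)+O(1)$ nats per usable coefficient. For $u\ge1$, the value $C/n$ is smaller by $\frac12\ln(N/n)+O(1)$. This is about half the cost of describing a position to the detector.

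## 5.3 Full-strength embedding

**Proposition 5.1.** If the embedder of Section 3.3 uses the maximizer for $\mathbf m$, the expected number of coefficients with $|s_i-x_i|<m_i$ is at most $4H$.

Proof: We may assume $4H<N$. Then $t_j^2\le2j/N<1$, so $\omega(t_j)\le t_j$. By the mapping theorem for Poisson processes, the selected $\mathbf c-\mathbf x$ has density $\Psi/W$. The expected number is therefore
$$\sum_i\frac{2m_i\psi(0)}{\int\psi+2m_i\psi(0)}\le\sum_i\frac{t_jm_i}{1+t_jm_i}\le D_j^2+zD_j\le2j\le4H .$$
The second inequality holds because the objective in (2.4) is decreasing at $t_j$. ∎

At low payloads, rule (3.2) is thus full-strength spread spectrum on almost all coefficients and quantization on the few others. The host is rejected mainly through the choice of signs.

# Chapter 6 Conclusions and Future Work

## 6.1 Conclusions

For a detector that knows neither the host nor the arrangement of the masks, this work gives:

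1. **The optimum trade-off among payload, false alarm and miss under Gaussian noise**, when $H\ll N$ and either $M=1$ or $\alpha\le\varepsilon$. The error is logarithmic when $H\le N^{1/3}$.
2. **The optimum false alarm exponent under bounded attacks**, for all masks and up to a logarithmic term at fixed $\varepsilon$.
3. **An answer to Zhong's question at low payloads.** One scheme rejects every host, uses almost every mask in full, and tells the detector nothing about the masks.

## 6.2 Future work

When the payload is proportional to $N$, Theorem 2.1 locates the optimum only between $C(e^{-1/\pi}\mathbf m)$ and $C(e\mathbf m)$, up to logarithmic terms. We have not determined the exact capacity there. The Poisson codebooks are also not practical, and a structured replacement is needed.

The converses do not cover a detector that knows the perceptual model and estimates the masks from the received image. Part (c) of Theorem 2.1 covers Laplacian and Cauchy hosts, but not generalized Gaussian hosts of other shapes. The performance guaranteed in part (a) holds in all of these cases.

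# Appendix A

## A.A Proof of Lemma 4.1

By Fubini's theorem, it suffices to work on one line parallel to the $i$th axis. There we have a closed set $S\subset\mathbb R$ and a positive function $p$ whose logarithm is $L$-Lipschitz. We must show that $\int_{S+[-m,m]}p$ is concave in $\tilde m=(e^{Lm}-1)/L$. The case of empty $S$ is trivial.

The complement of $S$ is a countable union of open intervals. Each interval $(\beta,\gamma)$ contributes
$$\int_0^m\big[p(\beta+u)+p(\gamma-u)\big]\,1\{2u<\gamma-\beta\}\,du ,$$
where a term with an infinite endpoint is omitted. Substitute $\tilde u=(e^{Lu}-1)/L$, so that $du=e^{-Lu}d\tilde u$. Both $p(\beta+u)e^{-Lu}$ and $p(\gamma-u)e^{-Lu}$ are nonincreasing. Each contribution is thus the integral over $[0,\tilde m]$ of a nonincreasing function, and so is concave. ∎

## A.B Proof of Lemma 4.2

We use induction on $N$, the case $N=0$ being trivial. A nonnegative concave function on $[0,\infty)$ is nondecreasing. The claim therefore holds if no entry of $\mathbf m$ exceeds $a$.

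Otherwise choose an entry $h>a$, and let $\mathbf m\setminus h$ denote $\mathbf m$ with that entry deleted. The induction hypothesis for $f(h,\cdot)$ and the symmetry of $f$ give
$$f(h,a,\dots,a)\ge G_a(\mathbf m\setminus h)f(\mathbf m).\tag{A.1}$$
The same inequality holds for any other entry in place of $h$.

### (1) Some entry $l$ is at most $a$

Put $p=(a-l)/(h-l)$, so that $a=ph+(1-p)l$. Concavity in the first variable and (A.1) give
$$f(a\mathbf 1)\ge\big[p\,G_a(\mathbf m\setminus h)+(1-p)\,G_a(\mathbf m\setminus l)\big]f(\mathbf m).$$
Let $E,E'$ be independent standard exponential variables. By memorylessness, the law of $(h-a)E-(a-l)E'$ is the mixture of the laws of $-(a-l)E'$ and $(h-a)E$, with weights $p$ and $1-p$. The bracket therefore equals $G_a(\mathbf m)$.

### (2) All entries exceed $a$

Integrating over $E_0$ gives $G_a(\mathbf m)=\prod_i(a/m_i)=(a/h)\,G_a(\mathbf m\setminus h)$. Concavity between $0$ and $h$, together with $f\ge0$, gives $f(a\mathbf 1)\ge(a/h)f(h,a,\dots,a)$. Now apply (A.1). ∎

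## A.C Proof of Lemma 4.3

Let $T=\sum_i(m_i/a-1)E_i-E_0$, and write $G_a=P(T\le0)=e^{-\ell}$. If $\ell\le1$, there is nothing to prove.

Suppose that $\ell>1$. Convolutions and distribution functions of log-concave densities are log-concave [24]. The function $\ln P(T\le u)$ is therefore concave, and a tangent at $0$ gives some $\beta>0$ with
$$P(T\le u)\le\min\{1,e^{\beta u-\ell}\}\quad\text{for all }u.$$
For $\phi=\beta(1-1/\ell)$,
$$Ee^{-\phi T}=\int_{-\infty}^\infty\phi e^{-\phi u}P(T\le u)\,du\le\frac{e^{-\phi\ell/\beta}}{1-\phi/\beta}=\ell e^{1-\ell}.$$
This expectation is finite, which forces $\phi<1$. Direct computation then gives
$$Ee^{-\phi T}=(1-\phi)^{-1}\prod_i(1-\phi+\phi m_i/a)^{-1}\ge e^{-K_a}.$$
Hence $\ell\le K_a+1+\ln\ell$. Since $\ln\ell\le\ell/2$, we get $\ell\le2(1+K_a)$. Substituting this bound into $\ln\ell$ proves the lemma. ∎
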